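# Near-Optimal Worker Grouping for Strongly Convex Federated Learning with Data-Dependent Random Speeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grouping mechanisms such as Air-FedGA aggregate within groups of workers so that fast devices need not wait for slow ones. We determine the least expected training time attainable with $M$ groups, up to polylogarithmic factors for fixed $M$ and a subpolynomial factor for every $M$. The local losses are smooth and strongly convex, with no similarity assumption. Gradients and their sums are exact. Each worker's response time is drawn once, independently, from a known distribution that may depend on its data. The optimal time is an explicit function of the response times and of their quantiles within the workers' own distributions. It is attained, up to the stated factors, by speed tiers that transmit only weighted sums. The lower bound covers all randomized first-order grouping mechanisms, including fully asynchronous ones, in polynomially large dimension and at inverse-polynomial accuracy. In that regime, a fixed limit of $M$ groups costs a factor $\kappa^{1/(2M)+o(1)}$ in the worst case, where $\kappa$ is the condition number and the other parameters are polynomial in $\kappa$.

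## I. Introduction

Federated learning (FL) must handle unequal devices and Non-IID data together. Waiting for every worker is slow, but slow workers may hold data found nowhere else. Air-FedGA [1] forms groups with similar speeds and balanced labels, and sums each group's updates over the air. Its authors pose the problem of minimizing training time and optimize a convergence bound greedily. This leaves three questions. What is the best possible training time? Which grouping attains it? How many groups are needed?

Worst-case theory says that the slowest worker sets the pace of every iteration [3], [4]. Its hard instances place the data after the speeds are known. In the experiments of [1], the order is reversed: the data are extremely skewed, but each worker's slowdown is drawn at random and then kept. In practice, data may influence a worker's speed without determining it.

We study this whole range. Worker $i$ has weight $\alpha_i$ and a response time $l_i$ drawn from its own distribution. Let $U_i\in(0,1)$ be the quantile of $l_i$ in that distribution. Define the worker's *demand* $c_i$ by

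$$
y_i=\min\{1,\alpha_i/U_i\},\qquad c_i=\sqrt{1+\kappa y_i}. \tag{1}
$$

Roughly, $c_i$ is the number of times the worker should be contacted. We show that the optimal time with $M$ groups is governed by

$$
\Phi_M=\mathbb E\ \min_{\mathbf V}\ \max_{\mathcal V\in\mathbf V}\Big(\max_{i\in\mathcal V}l_i\Big)\Big(\max_{i\in\mathcal V}c_i\Big), \tag{2}
$$

where $\mathbf V$ ranges over partitions of the workers into at most $M$ groups. Table I gives an example.

**Table I.** Training time for $N$ equally weighted workers with response times $1$ or $\bar l>1$. Logarithmic factors are omitted.

| Speeds | Mechanism | Time |
|---|---|---|
| Some worker is slow | Synchronous accelerated gradient | $\bar l\sqrt\kappa$ |
| A predetermined half is slow | Any, under the conditions of Theorem 3 | at least $\bar l\sqrt\kappa$ |
| Each worker is fast with probability at least $p$ | Ours, with two groups | at most $\sqrt\kappa+\bar l\sqrt{1+\kappa/(pN)}$ |

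Our results assume smooth, strongly convex local losses, exact gradient sums, and independent response times with known distributions.

- We give a mechanism whose expected time is at most $\Phi_M$ times a factor that is polylogarithmic for fixed $M$ and subpolynomial for every $M$ (Theorem 2). Its output always meets the accuracy target, however Non-IID the data are.
- In polynomially large dimension and at inverse-polynomial accuracy, every $M$-group mechanism needs time $\Omega(\Phi_M/\log\kappa)$ (Theorem 3).
- Consequently, grouping by speed is near-optimal in this regime, and the worst-case cost of a fixed number $M$ of groups has exponent exactly $1/(2M)$ in $\kappa$ (Corollaries 1 and 2).

Section II reviews earlier work, and Section III gives the model and the solver. Section IV proves convergence. Section V constructs the grouping, Section VI proves the lower bound, and Section VII concludes.

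## II. Related Works

### A. Asynchronous and Grouped Federated Learning

TiFL [2] forms speed tiers. Air-FedGA [1] adds label balancing and over-the-air computation [7], [8]. Neither proves a lower bound on training time.

Tyurin and Richtárik [3] established optimal time complexities for fixed worker speeds. Tyurin [4] shows that the heterogeneous strongly convex complexity contains the term $\sqrt\kappa\max_i l_i$, using a hard loss placed on the slowest worker. Zhang and Jaillet [5] obtain guarantees in terms of weighted averages of prescribed update periods. Reisizadeh et al. [6] start with the fastest workers and gradually add slower ones, assuming IID data and aiming at statistical accuracy. These results do not exploit random speeds for arbitrary local losses.

### B. Reusing a Random Sample

The fast workers form a random sample, but that sample cannot be redrawn. Once the iterates depend on it, ordinary sampling arguments fail.

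The closest work is that of Jin, Karmarkar, Sidford and Wang [9]. They solve proximal subproblems accurately and perturb the answers, which lets one sample serve every subproblem. For two speeds with identical distributions, their result essentially gives our bound on the number of slow rounds. We use their perturbation idea. We add a recursion through many nested samples, a quantile construction that extracts these samples from data-dependent speeds, and the characterization (2) with its lower bound.

We also use accelerated proximal iterations [10], [11], the gradient correction of DANE [12], a stability argument in the style of [13], and priority sampling [14]. Our hard function is a smoothed Nemirovski function [15], [16].

## III. System Model

### A. Federated Learning

A parameter server (PS) and $N$ workers minimize $F=\sum_i\alpha_if_i$ on $\mathbb R^q$. The weights are positive and sum to one, and $\alpha(B)=\sum_{i\in B}\alpha_i$. Let $w^*$ minimize $F$. Given $\varepsilon\in(0,1)$, call $w$ *accurate* if

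$$
F(w)-F(w^*)\le\varepsilon\,\big(F(0)-F(w^*)\big).
$$

**Assumption 1 (Losses).** Every $f_i$ is $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu\ge2$. The PS knows $L$, $\mu$ and the weights.

**Assumption 2 (Speeds).** The response times $l_i>0$, including upload, are independent and have finite means. They are drawn once, after the losses are fixed. The PS knows their distributions and observes their values.

The distributions may differ and may be point masses. The losses may be chosen with full knowledge of them. Thus any association between a worker's data and its speed distribution is allowed.

Let $Q_i$ be the quantile function of $l_i$. On observing $l_i=t$, the PS draws $U_i$ uniformly between $\Pr(l_i<t)$ and $\Pr(l_i\le t)$. The $U_i$ are then independent and uniform on $(0,1)$, and $l_i=Q_i(U_i)$ almost surely.

We rescale so that $L=1$ and $\mu=1/\kappa$, and write

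$$
\Lambda=\ln\frac{4Nq\kappa}{\varepsilon},\qquad J=1+\lceil\log_2\kappa\rceil,\qquad M_0=\Big\lceil\sqrt{\ln\kappa/\ln\Lambda}\,\Big\rceil .
$$

The letter $C$ denotes absolute constants.

### B. Grouping Mechanisms

An *$M$-group mechanism* observes the speeds and, before training, partitions the workers into at most $M$ groups. As in [1], a group responds when its slowest member finishes. Write $\tilde l_i$ for the largest response time in the group of worker $i$.

A request gives each member of a group one query point and returns the local values and gradients. Groups run concurrently. A new request to a group cancels its unfinished request, and only finitely many requests occur in finite time. The PS may randomize and compute freely. Taking $M=N$ permits full asynchrony.

The lower bound lets the PS see all individual answers. Our mechanism uses only *aggregations*, which are weighted sums of gradients at a common point. We model these as error-free over-the-air sums.

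### C. The Nested Solver

The function $g_i=f_i-\frac\mu2\|\cdot\|^2$ is convex and $1$-smooth. For a weight vector $a$, put $G_a=\sum_i a_ig_i$. One aggregation gives $\nabla G_a(x)$.

Fix $M\le M_0$. Let $m$ be the least positive integer such that

$$
2^m\ge K^{10},\qquad\text{where } K=100Nq\kappa^2(20m)^M/\varepsilon .
$$

Since $M_0=O(\sqrt\Lambda)$, we have $m=O(\Lambda)$.

A *level sequence* is $1=s_0\ge s_1\ge\dots\ge s_D=1/\kappa$, with $D\le M$. For $1\le j\le D$, define

$$
\pi_{ij}=\begin{cases}\alpha_i/s_j&\text{if }j<D\text{ and }\alpha_i\le s_j/2,\\1&\text{otherwise,}\end{cases}
$$

$$
S_j=\{i:U_i\le\pi_{ij}\},\qquad \rho_j=(20m)^{D-j}s_j .
$$

Then $S_1\subseteq\dots\subseteq S_D=[N]$. Given $S_j,\dots,S_D$, each $i\in S_j$ belongs to $S_{j-1}$ independently with probability $\pi_{i,j-1}/\pi_{ij}$.

A *level-$j$ input* is a triple $(a,\zeta,x_0)$ with $\zeta,x_0\in\mathbb R^q$, where $a$ is supported on $S_j$ and

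$$
0\le a_i\le m^{D-j}\alpha_i/\pi_{ij}. \tag{3}
$$

Its objective is

$$
\phi(x)=G_a(x)+\langle\zeta,x\rangle+\frac{\rho_j}2\|x\|^2 .
$$

Since $\alpha_i/\pi_{ij}\le1$, we have $\|a\|_1+\rho\le K\rho$ for every $\rho\ge1/\kappa$. The level-$D$ input $(\alpha,0,0)$ has objective $F$.

For a $\lambda$-smooth, $\tau^2\lambda$-strongly convex function $h$, Nesterov's iteration [17] with perturbations $e_k$ starts at $z_0=x_0$ and reads

$$
x_{k+1}=z_k-\frac{\nabla h(z_k)}{\lambda}+e_k,\qquad
z_{k+1}=x_{k+1}+\frac{1-\tau}{1+\tau}(x_{k+1}-x_k). \tag{4}
$$

**Algorithm 1: $\mathrm{Solve}_j(a,\zeta,x_0)$.**

If $j=1$, run (4) on $\phi$ with $\lambda=\|a\|_1+\rho_1$, $\tau^2=\rho_1/\lambda$ and $e_k=0$. Return $x_{\lceil m/\tau\rceil}$.

If $j\ge2$, set

$$
\lambda=\rho_{j-1}-\rho_j,\quad \tau^2=\frac{\rho_j}{\rho_{j-1}},\quad n_j=\lceil m/\tau\rceil,\quad \sigma=\frac{\|\nabla\phi(x_0)\|}{\rho_jK^4}.
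$$

If $\sigma=0$, return $x_0$. Otherwise, for $k=0,\dots,n_j-1$, set $x_{k+1}=\mathrm{Step}(z_k)$ and update $z_{k+1}$ as in (4). Return $x_{n_j}$.

The procedure $\mathrm{Step}(z)$ uses fresh internal randomness on each call:

1. For $i\in S_j$, define $r_i\in(0,1]$ by $1-(1-r_i)^m=\pi_{i,j-1}/\pi_{ij}$.
2. For $i\in S_{j-1}$, draw independent Bernoulli$(r_i)$ variables $\xi_{i1},\dots,\xi_{im}$, conditioned on not all being zero. For other workers, set them all to zero.
3. Put $b_i^t=a_i\xi_{it}/r_i$ on $S_j$, and $b_i^t=0$ elsewhere.
4. Set $u_0=z$. For $t=1,\dots,m$, compute
$$
u_t=\mathrm{Solve}_{j-1}\big(b^t,\ \zeta-\lambda z+\nabla G_{a-b^t}(u_{t-1}),\ u_{t-1}\big).
$$
5. Return $u_m$ plus a uniform point of the centered ball of radius $\sigma$.

Since $mr_i\ge\pi_{i,j-1}/\pi_{ij}$, each $b^t$ satisfies (3) at level $j-1$. If $r_i<1$, then $\pi_{i,j-1}<1$, and therefore

$$
a_i/r_i\le m^{D-j+1}s_{j-1}\le\rho_{j-1}/20. \tag{5}
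$$

## IV. Convergence Analysis

### A. Auxiliary Lemmas

**Lemma 1.** Let $x^*$ minimize $h$, let $R=\|x_0-x^*\|$, and suppose that $\|e_k\|\le\sigma$ for all $k$ in (4). Then

$$
\max\{\|x_k-x^*\|,\|z_k-x^*\|\}\le\frac{\sqrt2}{\tau}e^{-k\tau/2}R+\frac{3\sigma}{\tau^2}.
$$

*Proof.* Put $\nu=\tau^2\lambda$, $v_k=z_k+(z_k-x_k)/\tau$, and

$$
\mathcal E_k=h(x_k)-h(x^*)+\frac\nu2\|v_k-x^*\|^2 .
$$

With $g=\nabla h(z_k)$, we have $v_{k+1}=(1-\tau)v_k+\tau z_k-\tau g/\nu+e_k/\tau$.

First suppose $e_k=0$. Then $h(x_{k+1})\le h(z_k)-\|g\|^2/(2\lambda)$, and

$$
\begin{aligned}
\frac\nu2\|v_{k+1}-x^*\|^2\le{}&(1-\tau)\Big[\frac\nu2\|v_k-x^*\|^2+\langle g,x_k-z_k\rangle\Big]\\
&+\tau\Big[\frac\nu2\|z_k-x^*\|^2+\langle g,x^*-z_k\rangle\Big]+\frac{\|g\|^2}{2\lambda}.
\end{aligned}
$$

Adding these and using strong convexity gives $\mathcal E_{k+1}\le(1-\tau)\mathcal E_k$.

The function $\sqrt{h-h(x^*)}$ is $\sqrt{\lambda/2}$-Lipschitz. Hence a perturbation changes $\sqrt{\mathcal E_{k+1}}$ by at most $\sqrt\lambda\,\sigma$. Since $\mathcal E_0\le\lambda R^2$,

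$$
\sqrt{\mathcal E_k}\le\sqrt\lambda\,\big(e^{-k\tau/2}R+2\sigma/\tau\big).
$$

Both $x_k$ and $v_k$ lie within $\sqrt{2\mathcal E_k/\nu}$ of $x^*$, and $z_k$ is a convex combination of them. ∎

The next lemma shows that a correction by a fresh sample contracts the error.

**Lemma 2.** Let $a\ge0$ and $\rho>0$ satisfy $\|a\|_1+\rho\le K\rho$. Let $p$ minimize $G_a+\langle\eta,\cdot\rangle+\frac\rho2\|\cdot\|^2$, and put

$$
\Delta_i(x)=\nabla g_i(x)-\nabla g_i(p),\qquad V(x)=\sum_i a_i\|\Delta_i(x)\|^2+\rho\|x-p\|^2 .
$$

Let $b_i=a_i\xi_i/r_i$, where the $\xi_i$ are independent Bernoulli$(r_i)$ variables and $a_i/r_i\le\rho/20$ whenever $r_i<1$. For a fixed $u$, let $\bar u$ minimize

$$
G_b+\langle\eta+\nabla G_{a-b}(u),\cdot\rangle+\frac\rho2\|\cdot\|^2. \tag{6}
$$

If $\|u^+-\bar u\|\le\|u-\bar u\|/K$ almost surely, then $\mathbb EV(u^+)\le V(u)/4$.

*Proof.* Put $\theta=1/20$. Subtracting the two optimality conditions gives

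$$
\sum_i b_i\Delta_i(\bar u)+\rho(\bar u-p)=e,\qquad e=\sum_i(b_i-a_i)\Delta_i(u).
$$

Independence gives $\mathbb E\|e\|^2\le\theta\rho V(u)$. Take the inner product with $\bar u-p$, and use cocoercivity and $\|\bar u-p\|\le\|e\|/\rho$. This yields

$$
\mathbb E\Big[\sum_i b_i\|\Delta_i(\bar u)\|^2+\rho\|\bar u-p\|^2\Big]\le\theta V(u). \tag{7}
$$

We must replace $b_i$ by $a_i$. Let $\bar u^i$ minimize (6) with $\xi_i$ set to one. Then

$$
\mathbb E\big[b_i\|\Delta_i(\bar u)\|^2\big]=a_i\,\mathbb E\|\Delta_i(\bar u^i)\|^2 .
$$

If $\xi_i=1$, then $\bar u^i=\bar u$. Otherwise, the gradient of (6) at $\bar u^i$ is $-(a_i/r_i)(\Delta_i(\bar u^i)-\Delta_i(u))$. In both cases,

$$
\|\bar u-\bar u^i\|\le\theta\|\Delta_i(\bar u^i)-\Delta_i(u)\|.
$$

Hence $\|\Delta_i(\bar u)\|\le(1+\theta)\|\Delta_i(\bar u^i)\|+\theta\|\Delta_i(u)\|$. Squaring, summing and applying (7) gives

$$
\mathbb EV(\bar u)\le\big(2(1+\theta)^2\theta+2\theta^2\big)V(u)\le V(u)/8.
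$$

Finally, $\sqrt V$ is $\sqrt{K\rho}$-Lipschitz, so

$$
\sqrt{V(u^+)}\le\sqrt{V(\bar u)}+K^{-1/2}\big(\sqrt{V(u)}+\sqrt{V(\bar u)}\big).
$$

Since $K\ge100$ and $1.1/\sqrt8+0.1<1/2$, Minkowski's inequality finishes the proof. ∎

The third lemma is an averaged form of the composition principle of [9]. Write $\mathrm{TV}$ for total variation distance.

**Lemma 3.** A procedure makes $n$ adaptive calls to a randomized subroutine $\mathsf R_\omega$. All calls share the random variable $\omega$, on which the procedure does not otherwise depend. Let $\mathsf I$ be a subroutine that does not depend on $\omega$. Suppose that

$$
\mathbb E_\omega\mathrm{TV}(\mathsf R_\omega(z),\mathsf I(z))\le\delta
$$

for every input $z$ that can occur when the procedure uses $\mathsf I$. Then replacing $\mathsf R_\omega$ by $\mathsf I$ changes the output law by at most $n\delta$ in total variation, on average over $\omega$.

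*Proof.* For fixed $\omega$, replace the calls one at a time, starting with the first. The total change is at most $\sum_k\mathbb E_{z_k}\mathrm{TV}(\mathsf R_\omega(z_k),\mathsf I(z_k))$, where $z_k$ is the $k$th input in the run using $\mathsf I$. The law of $z_k$ does not depend on $\omega$. Average over $\omega$ and exchange the expectations. ∎

### B. Analysis of Convergence Bound

**Theorem 1.** Under Assumptions 1 and 2, fix a level sequence that does not depend on $U$. With probability at least $1-1/K$, the output $x$ of $\mathrm{Solve}_D(\alpha,0,0)$ satisfies $\|x-w^*\|\le\|w^*\|/K$.

Aggregations at level $j$ involve only workers in $S_j$. Their number is always at most

$$
(20m)^{3M}\sqrt{\kappa s_{j-1}}\quad(j\ge2),\qquad (20m)^{3M}\sqrt{\kappa(1+W)}\quad(j=1),
$$

where $W=\sum_{i\in S_1}\alpha_i/\pi_{i1}$.

*Proof.* **Counting.** A call at level $j\ge2$ makes at most $mn_j$ recursive calls. It makes at most $1+mn_j\le3m^2\sqrt{\rho_{j-1}/\rho_j}$ aggregations of its own. These factors telescope:

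$$
\prod_{k=j}^D(1+mn_k)\le(20m)^{3M}\sqrt{\kappa s_{j-1}}. \tag{8}
$$

A level-1 call makes at most $2m\sqrt{1+\|a\|_1/\rho_1}$ aggregations, and $\rho_1+\|a\|_1\le(20m)^{D-1}(1+W)$. This gives both counts.

**An ideal solver.** Fix a level-$j$ input. Let $x^*$ minimize $\phi$, and put $R=\|x_0-x^*\|$. The case $R=0$ is immediate. For $j\ge2$, define

$$
h(z)=\min_x\Big\{\phi(x)+\frac\lambda2\|x-z\|^2\Big\},
$$

and let $p(z)$ attain the minimum. This Moreau envelope is $\lambda$-smooth and $\tau^2\lambda$-strongly convex. Its minimizer is $x^*$, and $p(z)=z-\nabla h(z)/\lambda$. In particular, $\|z-p(z)\|\le\|z-x^*\|$.

Let $\mathsf I_j$ be $\mathrm{Solve}_j$ with $u_m$ replaced by $p(z)$, and let $\mathsf I_1=\mathrm{Solve}_1$. The output law of $\mathsf I_j$ depends on the sampled sets only through its input.

We have $R/K^4\le\sigma\le R/K^3$ and $\tau^{-2}\le K$. Lemma 1 therefore shows that every run of $\mathsf I_j$, including $j=1$, satisfies

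$$
\|z_k-x^*\|\le2\sqrt K\,R,\qquad \|\text{output}-x^*\|\le R/K. \tag{9}
$$

**Comparison with the real solver.** Let $\mathsf R_j$ be the output law of $\mathrm{Solve}_j$ given $S_j,\dots,S_1$. Let $\delta_j$ be the supremum of

$$
\mathbb E\big[\mathrm{TV}(\mathsf R_j,\mathsf I_j)\mid S_j\big]
$$

over values of $S_j$ and fixed level-$j$ inputs. Then $\delta_1=0$. We claim that

$$
\delta_j\le n_j(m\delta_{j-1}+\beta),\qquad \beta=2^{-m}K^6. \tag{10}
$$

First condition on $S_j$ and $S_{j-1}$. The lower sets have the same law as they do given $S_{j-1}$ alone. By Lemma 3, replacing all recursive calls by $\mathsf I_{j-1}$ costs at most $mn_j\delta_{j-1}$.

After this replacement, condition only on $S_j$, and consider $\mathrm{Step}(z)$ for a fixed $z$. The probability that $i\in S_{j-1}$ equals the probability that $m$ independent Bernoulli$(r_i)$ variables are not all zero. Thus, after averaging over $S_{j-1}$, all the $\xi_{it}$ with $i\in S_j$ are independent Bernoulli$(r_i)$ variables. In particular, $b^t$ is independent of $u_{t-1}$.

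By (5) and (9), Lemma 2 applies to each correction, with $\rho=\rho_{j-1}$ and $\eta=\zeta-\lambda z$. Since $\rho\|x-p\|^2\le V(x)\le K\rho\|x-p\|^2$, it gives

$$
\mathbb E\|u_m-p(z)\|\le2^{-m}\sqrt K\,\|z-p(z)\|.
$$

For every $z$ that occurs in $\mathsf I_j$, the right side is at most $2^{1-m}KR$.

Uniform laws on two balls of radius $\sigma$, with centers at distance $d$, have total variation distance at most $1-(1-d/\sigma)_+^q\le qd/\sigma$. Hence, on average over $S_{j-1}$, the law of this step is within $2q\,2^{-m}K^5\le\beta$ of the ideal step. Lemma 3, now with $\omega=S_{j-1}$, proves (10).

Inequality (10) implies $\delta_j+\beta\le(1+mn_j)(\delta_{j-1}+\beta)$. By (8), $\delta_D\le K^3\beta\le1/K$. Together with (9), this proves the theorem. ∎

## V. Problem Formulation and Algorithm Description

### A. Problem Formulation

Fix the weights and the speed distributions. The optimal training time is

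$$
T_M^*=\inf_{\text{$M$-group mechanisms}}\ \sup_{f_1,\dots,f_N}\ \mathbb E[\text{time of output}].
$$

The losses satisfy Assumption 1, and the output must be accurate almost surely. The expectation covers both the speeds and the mechanism's randomness.

For a grouping $\mathbf V$, put $Z(\mathbf V)=\max_i\tilde l_ic_i$. Let $Z^*$ be its minimum over groupings with at most $M$ groups, so that $\Phi_M=\mathbb EZ^*$. Call a grouping *tiered* if $l_i\le l_{i'}$ implies $\tilde l_i\le\tilde l_{i'}$ and distinct groups have distinct times.

**Lemma 4.** Every grouping can be made tiered without adding groups or increasing any $\tilde l_i$. Moreover,

$$
\Phi_N\le\Phi_M\le(1+\kappa)^{1/(2M)}\Phi_N. \tag{11}
$$

*Proof.* Merge groups with equal times. Then move each worker to the fastest group whose time is at least its own. This proves the first claim.

Singleton groups give $\Phi_N=\mathbb E\max_i l_ic_i\le\Phi_M$. For the remaining inequality, split $[1,\sqrt{1+\kappa}]$ into $M$ intervals of equal ratio, and group workers by the interval containing $c_i$. ∎

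### B. Worker Grouping Algorithm

By Lemma 4, a minimizer of $Z$ is obtained by cutting the list of workers sorted by time. Dynamic programming over the cuts takes $O(MN^2)$ operations.

**Algorithm 2** (for $M\le M_0$).

1. Find a tiered grouping attaining $Z^*$, with groups $\mathcal V_1,\mathcal V_2,\dots$ in increasing order of time. Let $Y_j$ be the largest $y_i$ in groups $j$ and later.
2. If some $Y_j>1/4$, merge groups $1,\dots,j$ for the last such $j$, and renumber. Let $D$ be the resulting number of groups.
3. For $2\le j\le D$, let $s_{j-1}$ be the least number $2^k/\kappa$, with integer $k\ge0$, that is at least $2Y_j$. Put $s_0=1$ and $s_D=1/\kappa$.
4. Compute $x=\mathrm{Solve}_D(\alpha,0,0)$.
5. Output $x$ if $\|\nabla F(x)\|^2\le(\varepsilon/\kappa)\|\nabla F(0)\|^2$. Otherwise, output the result of $\lceil m\sqrt\kappa\rceil$ unperturbed steps of (4) on $F$, starting at zero.

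After step 2, $Y_j\le1/4$ for all $j\ge2$. Hence step 3 produces a level sequence.

### C. Training Time

**Theorem 2.** Under Assumptions 1 and 2, for every $M\ge1$,

$$
T_M^*\le\Lambda^{C\min\{M,M_0\}}\,\Phi_M.
$$

The bound is attained with tiered groups, using only aggregations.

The factor is at most $\Lambda^C\exp\big(C\sqrt{\ln\kappa\ln\Lambda}\big)$. This is $\kappa^{o(1)}$ when $N$, $q$ and $1/\varepsilon$ are polynomial in $\kappa$.

*Proof.* If $M>M_0$, use $M_0$ groups. By (11), $\Phi_{M_0}\le\kappa^{1/M_0}\Phi_M\le\Lambda^{M_0}\Phi_M$. We may therefore assume $M\le M_0$.

**Accuracy.** A point that passes the test satisfies

$$
F(x)-F(w^*)\le\frac\kappa2\|\nabla F(x)\|^2\le\frac\varepsilon2\|\nabla F(0)\|^2\le\varepsilon\big(F(0)-F(w^*)\big).
$$

Every point within $\|w^*\|/K$ of $w^*$ passes, because $\|w^*\|\le\kappa\|\nabla F(0)\|$. By Lemma 1, the fallback in step 5 produces such a point. Thus the output is always accurate.

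**Time of a typical run.** Let $L_j$ be the time of group $j$ after merging. For $j\ge2$, a worker in group $j$ or later has $\alpha_i/U_i\le s_{j-1}/2$, so it is not in $S_{j-1}$. Consequently, for every $j$, a level-$j$ aggregation needs only the first $j$ groups and takes time at most $L_j$.

For $j\ge2$,

$$
L_j\sqrt{\kappa s_{j-1}}\le2L_j\sqrt{1+\kappa Y_j}\le2Z^*.
$$

If step 2 applies, then also $L_1\sqrt\kappa\le2Z^*$. Otherwise, $L_1\sqrt\kappa\le\sqrt m\,Z^*$ whenever $\max_i y_i\ge1/m$.

Call a run *bad* if the test fails, if $W>m$, or if $\max_i y_i<1/m$. Put $l_{\max}=\max_i l_i\le Z^*$. By the counts in Theorem 1, a run that is not bad takes time at most $\Lambda^{CM}Z^*$. Since $W\le N$, every run takes time at most $\Lambda^{CM}\sqrt{N\kappa}\,l_{\max}$.

**Probability of a bad run.** The selected level sequence depends on $U$, so we take a union bound over all sequences that step 3 can produce. There are at most $J^M\le m^M$ of them.

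For a fixed sequence, the test fails with probability at most $1/K$. The variable $W$ is a sum of independent terms in $[0,1]$ with total mean one. Thus $\mathbb Ee^W\le e^{e-1}$ and $\Pr(W>m)\le e^{2-m}\le1/K$. The conditional probabilities of both events depend on $U$ only through $\bar U=(\min\{U_i,1/2\})_i$, because each $\pi_{ij}$ is either one or at most $1/2$.

The event $\max_i y_i<1/m$ is possible only if $m\alpha_i<1$ for all $i$. It then implies $U_i>m\alpha_i/2$ for all $i$. This last event is determined by $\bar U$ and has probability at most $e^{-m/2}\le1/K$.

It follows that $\Pr(\text{bad}\mid U)\le\delta(\bar U)$ for a function $\delta$ with

$$
\mathbb E\,\delta(\bar U)\le3m^M/K\le1/(N\kappa).
$$

**Cost of bad runs.** Given $\bar U$, each $U_i$ is stochastically dominated by a uniform variable on $(1/2,1)$. Put $\Sigma(t)=\sum_i\Pr(l_i>t)$. Then

$$
\Pr(l_{\max}>t\mid\bar U)\le\min\{1,2\Sigma(t)\}\le4\big(1-e^{-\Sigma(t)}\big)\le4\Pr(l_{\max}>t).
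$$

Hence $\mathbb E[l_{\max}\mathbf 1_{\rm bad}]\le4\,\mathbb El_{\max}/(N\kappa)\le4\Phi_M/(N\kappa)$. Adding the contributions of the two kinds of runs proves the theorem. ∎

## VI. Performance Limits

### A. Sets of Workers That Are Slow Together

A hard instance must be chosen before the speeds are drawn. We first find a small, fixed family of worker sets that accounts for $\Phi_M$.

For a family $\mathcal B$ of nonempty sets, define

$$
H(l)=\min_{\mathbf V}\ \max_{B\in\mathcal B}\Big(\min_{i\in B}\tilde l_i\Big)\sqrt{1+\kappa\alpha(B)},
$$

where $\mathbf V$ has at most $M$ groups.

**Lemma 5.** There is a deterministic family $\mathcal B$ with $|\mathcal B|\le2JN$ and $\Phi_M\le8J\,\mathbb EH(l)$.

*Proof.* Let $\mathcal D=\{1,1/2,\dots,2^{1-J}\}$. Assign worker $i$ to the weight class given by the least element of $\mathcal D$ that is at least $\alpha_i$. Two workers in one class satisfy

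$$
\kappa\alpha_{i'}\le2(1+\kappa\alpha_i). \tag{12}
$$

For each $s\in\mathcal D$ and each class, list the class in decreasing order of $Q_i(\min\{1,\alpha_i/s\})$. Let $\mathcal B$ contain all singletons and all nonempty prefixes of these lists. Its size is at most $(J+1)N$.

In a list at scale $s$, call $i$ *selected* if $U_i\le\alpha_i/s$. Let $A$ be the weight of the prefix ending at the first selected worker, with $A=\infty$ if there is none. A union bound gives $\Pr(A\le a)\le a/s$.

Let $\Gamma$ be the maximum of one and the ratios $s/A$ over all lists. There are at most $J^2$ lists, so

$$
\mathbb E\sqrt\Gamma\le\int_0^\infty\min\{1,J^2/x^2\}\,dx=2J.
$$

Define

$$
\beta_i=\max\Big\{1+\kappa\alpha(B):B\in\mathcal B,\ \min_{k\in B}l_k\ge l_i\Big\}.
$$

The singleton $\{i\}$ gives $\beta_i\ge1+\kappa\alpha_i$. We claim that $c_i^2\le12\Gamma\beta_i$. This is clear if $\kappa y_i<1$.

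Otherwise, choose $s\in\mathcal D$ with $s\le y_i<2s$. Worker $i$ is selected in its list at this scale. Let $i^*$ be the first selected worker in that list, and let $P$ be the prefix before $i^*$. Every $k\in P$ is unselected and precedes $i$, so

$$
l_k\ge Q_k(\alpha_k/s)\ge Q_i(\min\{1,\alpha_i/s\})\ge l_i.
$$

Thus $\kappa\alpha(P)\le\beta_i$. By (12), $\kappa\alpha_{i^*}\le2\beta_i$. Therefore

$$
c_i^2\le4\kappa s\le4\Gamma\kappa A\le12\Gamma\beta_i.
$$

By Lemma 4, a tiered grouping attains $H(l)$. In that grouping, $\min_{k\in B}l_k\ge l_i$ implies $\min_{k\in B}\tilde l_k\ge\tilde l_i$. The claim now gives $Z^*\le4\sqrt\Gamma\,H(l)$.

Finally, $\Gamma$ is nonincreasing in each $U_i$, and $H$ is nondecreasing. Harris's inequality [18] says that oppositely monotone functions of independent variables have nonpositive covariance. Hence $\mathbb EZ^*\le4\,\mathbb E\sqrt\Gamma\;\mathbb EH\le8J\,\mathbb EH$. ∎

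### B. Lower Bound on Training Time

**Theorem 3.** Under Assumptions 1 and 2, suppose that $\varepsilon\le1/(5JN)$ and $q\ge CN\kappa^2\ln^2(2N\kappa)$, for a sufficiently large absolute constant $C$. Then, for every $M\ge1$,

$$
T_M^*\ge\frac{\Phi_M}{832J}.
$$

This holds even if accuracy is required only with probability $1/2$ for each family of losses and each speed vector.

*Proof.* **Construction.** Take $\mathcal B$ from Lemma 5, and give each $B\in\mathcal B$ its own block of coordinates. For this block, put

$$
n=\max\Big\{1,\Big\lfloor\sqrt{\kappa\alpha(B)/160}\Big\rfloor\Big\},\qquad \gamma=\frac1{10n^{3/2}}.
$$

Then $\sqrt{1+\kappa\alpha(B)}/26\le n\le\sqrt\kappa$.

Let $d=\lceil51200\,\kappa^{3/2}\ln(16N\kappa)\rceil$. Choose independent vectors $v_1,\dots,v_n$, each uniform on $\{\pm d^{-1/2}\}^d$ and supported on its own $d$ coordinates. They are orthonormal. The assumption on $q$ provides room for all blocks.

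For $1\le k\le n$, define

$$
\psi^k(x)=\max\Big\{2\|x\|-3,\ \max_{j\le k}\big(\langle v_j,x\rangle-j\gamma\big)\Big\},
$$

$$
h^k(x)=\sqrt n\,\min_u\Big\{\psi^k(u)+\frac4\gamma\|u-x\|^2\Big\}.
$$

The function $h^k$ is convex and $80n^2$-smooth. Set $h_B=h^n$ if $\kappa\alpha(B)\ge160$, and $h_B(x)=\langle v_1,x\rangle$ otherwise. Writing $w_B$ for the corresponding block of $w$, let

$$
f_i(w)=\frac\mu2\|w\|^2+\sum_{B\ni i}\frac{\mu}{\alpha(B)}h_B(w_B).
$$

The blocks are disjoint, so $f_i$ is $\mu(1+\kappa/2)$-smooth and Assumption 1 holds. Block $B$ contributes $\mu\chi_B(w_B)$ to $F$, where $\chi_B=h_B+\frac12\|\cdot\|^2$.

**Accuracy requires the last vector.** For either definition of $h_B$, we have $\chi_B(0)\le0$ and

$$
\chi_B\Big(-n^{-1/2}\sum_jv_j\Big)\le-\frac12,\qquad
h_B(x)\ge\sqrt n\,\langle v_j,x\rangle-\frac18\quad\text{for every }j.
$$

Averaging the last inequality over $j$ gives $\min\chi_B\ge-5/8$. Therefore $F(0)-F(w^*)\le\frac54\mu JN$, and an accurate point has gap at most $\mu/4$.

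Call a block vector $x$ *$k$-uninformed* if $|\langle v_j,x\rangle|\le\gamma\|x\|/16$ for all $j\ge k$. If $x$ is $n$-uninformed, then

$$
\chi_B(x)\ge\frac12\|x\|^2-\frac{\|x\|}{160}-\frac18>-\frac14.
$$

Thus an output with an $n$-uninformed block is not accurate.

**An uninformed query reveals no later vector.** Let $x$ be $k$-uninformed, and let $u$ attain the minimum defining $h^k(x)$. Since $\psi^k$ is $2$-Lipschitz, $\|u-x\|\le\gamma/4$.

If $\|x\|\ge4$, the term $2\|u\|-3$ dominates every linear term. If $\|x\|<4$, then $|\langle v_j,u\rangle|\le\gamma/2$ for $j\ge k$, so term $k$ dominates all later terms. In both cases, $\psi^n(u)=\psi^k(u)$.

Since $\psi^n\ge\psi^k$, the same $u$ attains the minimum defining $h^n(x)$. Hence $h^n$ and $h^k$ have the same value and gradient at $x$.

**Timing.** Fix the speeds and the mechanism's random choices. This fixes the grouping. Choose $B$ attaining the maximum in the definition of $H$ for that grouping, and put $t=\min_{i\in B}\tilde l_i$. Then $nt\ge H(l)/26$. Condition on the vectors in all other blocks. Only workers in $B$ can reveal anything about this block.

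Consider a modified run, followed until just before time $nt$. For $k<n$, requests to workers in $B$ issued during $[(k-1)t,kt)$ are answered using $h^k$ in place of $h_B$. Every such answer takes at least time $t$. Thus everything before time $kt$ is independent of $v_k,\dots,v_n$, for each $k\le n$.

Among the requests sent to one worker of $B$ in one such interval, only the last can be answered. For $x$ independent of $v_j$, Hoeffding's inequality gives

$$
\Pr\big(|\langle v_j,x\rangle|>\gamma\|x\|/16\big)\le2e^{-d\gamma^2/512}\le\frac1{8N\kappa}.
$$

A union bound over at most $(Nn+1)n\le2N\kappa$ pairs shows that both of the following hold with probability at least $3/4$:

- For each $k<n$, the last query to each worker of $B$ in interval $k$ is $k$-uninformed.
- Any output produced before time $nt$ is $n$-uninformed.

On this event, the modified and true runs agree before time $nt$, and no output before that time is accurate.

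Given the speeds, the mechanism is accurate with probability at least $1/2$. It therefore takes time at least $H(l)/26$ with probability at least $1/4$. Its expected time, averaged over our random losses, is at least $\mathbb EH/104$. These losses are independent of the speeds, so some fixed choice attains this bound. Lemma 5 completes the proof. ∎

### C. Discussions

Theorems 2 and 3 immediately give the following.

**Corollary 1.** Under the conditions of Theorem 3, speed tiers with one aggregation in progress at a time are optimal among $M$-group mechanisms up to the factor $\Lambda^{C\min\{M,M_0\}}$.

Thus regrouping by other criteria, observing individual gradients, and overlapping requests can together gain at most that factor. This is a worst-case statement over Assumption 1. It does not exclude gains from additional structure, such as the shared class-conditional losses in [1].

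**Corollary 2.** Fix $M$. Suppose that the conditions of Theorem 3 hold and that $N$, $q$ and $1/\varepsilon$ are polynomial in $\kappa$. Then $T_M^*\le\kappa^{1/(2M)+o(1)}T_N^*$. For some identically distributed speeds,

$$
T_M^*=\kappa^{\frac12+\frac1{2M}+o(1)},\qquad T_N^*=\kappa^{\frac12+o(1)}.
$$

*Proof.* The first claim follows from (11) and Theorems 2 and 3.

For the second, take $\kappa=N$, $\alpha_i=1/N$ and $l_i=\sqrt{1+NU_i}$. Then $\sqrt N\le l_ic_i\le2\sqrt N$, so $\sqrt N\le\Phi_N\le2\sqrt N$. Put $r=N^{1/M}$. It suffices to show that $\Phi_M\ge\sqrt{Nr}/6$, which is immediate if $r<16$.

For $r\ge16$, consider the intervals $(r^k/2,r^k]$ for $k=0,\dots,M$. All of them contain some $NU_i$ with probability at least $1-\sum_ke^{-r^k/2}>1/3$. On this event, two workers from different intervals share a group. Their times differ by a factor of at least $\sqrt r/2$, so $Z^*\ge\sqrt{Nr}/2$. ∎

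Table I also follows from (2). If each worker is fast with probability at least $p$, every slow worker has $U_i\ge p$ and hence $c_i\le\sqrt{1+\kappa/(pN)}$. If a predetermined half is slow, some slow worker has $U_i\le1/N$ with probability at least $1-e^{-1/2}$, so $\Phi_N\ge\bar l\sqrt\kappa/3$. Two systems with nearly the same histogram of speeds can therefore have optimal times that differ by nearly a factor $\sqrt\kappa$.

## VII. Conclusion

For smooth, strongly convex losses, exact aggregation and independent speeds with known distributions, $\Phi_M$ determines the optimal training time with $M$ groups. In the dimension and accuracy range of Theorem 3, the bounds match up to polylogarithmic factors for fixed $M$ and a subpolynomial factor in general. They identify a near-optimal grouping and the exponent of the cost of limiting the number of groups.

The logarithmic factors are large, and we make no claim about performance at practical sizes. It remains open whether the gap is polylogarithmic uniformly in $M$. Unknown speed distributions, channel noise and nonconvex losses are not covered.
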